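\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\drift}{drift}

\begin{document}
\title[A Fundamental Gap for State-Constrained Control]
{A Dimension-Free Fundamental Gap for Convex Stochastic Control with State
Constraints: Mixing at Small Discount and Metastable Examples at Large Discount}
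\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider boundary blow-up solutions of
\[
-\Delta u+b(x)H(\nabla u)+au+\Lambda=f(x)
\]
in a bounded convex domain $\Omega\subset\R^N$ of diameter $D$. Here $H$ is
$C^1$, convex and comparable to $|P|^q$ with $1<q\le2$, the weight $b$ is
positive and concave, $f$ is bounded and convex, and the discount $a\ge0$ is
constant. The constant $\Lambda$ is present only when $a=0$. The equation
determines the cheapest way of keeping a Brownian motion in $\Omega$.
First, we prove that if $aD^2<4$, the optimally controlled diffusion converges
to equilibrium at an exponential rate of at least $(\sqrt{8-aD^2}-2)^2/D^2$,
whatever $N$, $H$, $b$ and $f$ are. This extends the fundamental gap theorem
for Schr\"odinger operators, with a smaller constant, to non-quadratic
Hamiltonians. The other results concern $b=1$ and $H=|P|^q/q$. Second, for
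$a=0$ we obtain a constant that tends to $\pi^2$ as $q\to2$. Third, we prove a
dimension-free lower bound for the Hessian of $u$, which for $a>0$ tolerates an
explicit amount of concavity in $f$. Fourth, we show that a restriction on the
discount is necessary: for each $q\in(1,2)$ there are convex problems in balls
of fixed radius, with $a$ of order $N$, whose gap is exponentially small in $N$.
\end{abstract}
\maketitle

%==========================================================================
\section{Introduction}

\subsection{Background and Earlier Work}

Lasry and Lions \cite{LL} showed that the minimal cost of confining a Brownian
motion to a bounded domain is a large solution, that is, a solution blowing up
at the boundary, of a viscous Hamilton--Jacobi equation. We study the weighted
problem
\begin{equation}\label{E}
\begin{cases}
-\Delta u+b(x)H(\nabla u)+au+\Lambda=f(x)&\text{in }\Omega,\\
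u(x)\to+\infty&\text{as }x\to\partial\Omega .
\end{cases}
\end{equation}
In the discounted case $a>0$ we set $\Lambda=0$. In the ergodic case $a=0$ the
constant $\Lambda$ is an unknown. The optimally controlled state solves
\begin{equation}\label{SDE}
dX_t=\xi^*(X_t)\,dt+\sqrt2\,dW_t,\qquad \xi^*=-b\,\nabla H(\nabla u).
\end{equation}
For power Hamiltonians in smooth domains, the boundary behavior of $\xi^*$ is
described in \cite{LP}, the role of $\Lambda$ in the evolution problem in
\cite{BPT}, and the invariant measure of \eqref{SDE} in \cite{PR}.

Covei \cite{Covei} recently considered weighted equations of this kind in
convex domains, with a view to inventory and portfolio models. He argues that
convexity of $u$ makes the optimal policy stabilizing. He also suggests, on
numerical evidence, that convexity is produced by the boundary blow-up and is
insensitive to the convexity or concavity of $f$. These remarks are our starting
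point. We ask whether the optimal diffusion of a convex problem forgets its
initial state at a rate guaranteed by the size of the domain alone.

In one case the answer is classical. If $H=|P|^2$, $b=1$ and $a=0$, then
$e^{-u}$ is the Dirichlet ground state of $-\Delta+f$, and the rate is the
difference $\lambda_2-\lambda_1$ of the first two eigenvalues. For convex $f$ in
a convex domain of diameter $D$, this fundamental gap was bounded below by
$\pi^2/(4D^2)$ by Singer, Wong, Yau and Yau \cite{SWYY}, by $\pi^2/D^2$ by Yu
and Zhong \cite{YZ}, and by the sharp value $3\pi^2/D^2$ by Andrews and
Clutterbuck \cite{AC}.

\subsection{Limitations of the Available Methods}

To our knowledge, no bound in terms of the diameter alone was known for
non-quadratic Hamiltonians when $N\ge2$.

\textbf{Limitation 1: Quadratic structure.} The proof in \cite{AC}, its
probabilistic version \cite{GLL} and the recent estimates in \cite{CCE} rely on
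a quadratic Hamiltonian, for which the optimal control is a constant multiple of
$\nabla u$. In general $\xi^*$ is not a gradient, and convexity of $u$ does not
make $-\xi^*$ monotone. The gap between variational eigenvalues of the
$p$-Laplacian, studied by Chen and Hauer \cite{CH}, is a different nonlinear
extension.

\textbf{Limitation 2: Dependence on the data.} Conforti \cite{Con} obtains
exponential turnpike estimates for controlled diffusions by reflection coupling.
These rest on dissipativity of the dynamics and on Lipschitz bounds for the
value function. Under a state constraint $\nabla u$ is unbounded.

\textbf{Limitation 3: Curvature assumptions.} The stability theory of convex
models in economics \cite{CS,Roc,BrM} requires the discount to be small compared
with the curvature of the Hamiltonian in both the state and the costate. For
constant $b$ and $f$ there is no curvature in the state.

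\subsection{Main Contributions}

Throughout, the domain is convex, the weight is concave and the discount is
constant. The source is convex unless stated otherwise.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Universal gap} (Theorem~\ref{thm:gap}). For every $C^1$ convex
$H$ comparable to $|P|^q$, $1<q\le2$, and for $aD^2<4$, the rate is at least
$(\sqrt{8-aD^2}-2)^2/D^2$. No smoothness of $\partial\Omega$ is needed, and $b$
may vanish there.
\item \textbf{Power Hamiltonians} (Theorem~\ref{thm:power}). For $b=1$ and
$H=|P|^q/q$ we give a second bound, close to $\pi^2/D^2$ for $q$ close to $2$.
For $aD^2\le1$ we also obtain a prefactor that is polynomial in $N$.
\item \textbf{Uniform convexity} (Theorem~\ref{thm:convex}). For the same
equation, the state constraint creates a definite amount of convexity. If
$a>0$, this absorbs a limited amount of concavity of $f$.
\item \textbf{Metastability} (Theorem~\ref{thm:meta}). For the same equation
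with $q<2$ and a large discount, the gap can be exponentially small in $N$ at
fixed diameter. Thus Theorem~\ref{thm:gap} does not follow from the convexity of
$u$.
\end{enumerate}

\subsection{Methodology: Trading Distance against Slope}

\begin{description}
\item[Phase 1: Cancellation] We couple two optimal trajectories by reflection,
as in Lindvall and Rogers \cite{LR}. Let $r$ be their distance and $\Gamma$ the
difference of the slopes of $u$ at the ends of the segment joining them. The
quantity $\Gamma$ is the one studied in \cite{AC,GLL,CCE}. The drift may stretch
$r$ at a rate that we cannot bound, but it then shrinks $\Gamma$ at the same
rate. This rate cancels in the product $r\Gamma$, which is the value-loss
function of \cite{CS,Roc,BrM}.
\item[Phase 2: Decay] Our main observation is that, under reflection coupling,
the powers $(r\Gamma)^\kappa$ with $0<\kappa<\frac12$ gain a decay rate of order
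$r^{-2}$, whatever the Hessian of $u$ is. The noise replaces the missing
curvature.
\item[Phase 3: Mixing] An occupation time estimate turns this decay into
convergence in total variation at the same rate.
\end{description}

\subsection{Plan of the Paper}

Section~\ref{sec:setting} states the results. Sections~\ref{sec:barriers} and
\ref{sec:existence} construct the value function. Section~\ref{sec:coupling}
proves the universal gap, Section~\ref{sec:power} treats power Hamiltonians, and
Section~\ref{sec:meta} contains the metastable examples.
Sections~\ref{sec:appl} and \ref{sec:concl} give applications and open
questions.

%==========================================================================
\section{Mathematical Setting and Assumptions}\label{sec:setting}

\begin{assumption}[Domain]\label{A1}
$\Omega\subset\R^N$, $N\ge1$, is open, bounded and convex, with diameter $D$.
We write $d(x)=\operatorname{dist}(x,\partial\Omega)$.
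\end{assumption}

\begin{assumption}[Hamiltonian]\label{A2}
$H\in C^1(\R^N)$ is convex, and $l_1|P|^q\le H(P)\le l_2|P|^q$ for some
$l_1,l_2>0$ and $q\in(1,2]$. We put $p=q/(q-1)$.
\end{assumption}

\begin{assumption}[Weight and discount]\label{A3}
$b:\Omega\to(0,\infty)$ is concave, and $a\ge0$ is a constant.
\end{assumption}

\begin{assumption}[Source]\label{A4}
$f:\Omega\to\R$ is convex and bounded.
\end{assumption}

Assumptions~\ref{A1}--\ref{A3} are always in force. They allow $b=d^\beta$ for
$0\le\beta\le1$, and they imply that $b$ is bounded and locally Lipschitz. By
the \emph{power case} we mean $b=1$ and $H(P)=|P|^q/q$. Solutions, subsolutions
and supersolutions are of class $C^2$.

A progressively measurable, locally integrable control $\xi_t$ is
\emph{admissible} at $x$ if $X_t=x+\int_0^t\xi_s\,ds+\sqrt2W_t$ almost surely
stays in $\Omega$ for all time. Put
\[
L(x,\xi)=\sup_{P}\{-\xi\cdot P-b(x)H(P)\}\ge0 .
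\]
The cost of the control is
$\E\int_0^\infty e^{-at}(L(X_t,\xi_t)+f(X_t))\,dt$ if $a>0$, and
$\limsup_{T\to\infty}T^{-1}\E\int_0^T(L(X_t,\xi_t)+f(X_t))\,dt$ if $a=0$. The
following preliminary result adapts \cite{LL,ALL} to our setting.

\begin{proposition}[Value function]\label{prop:value}
Under Assumptions~\ref{A1}--\ref{A4}, problem \eqref{E} has a strictly convex
solution $u$ whose feedback \eqref{SDE} is admissible and optimal. If $a>0$,
then $u$ is the minimal solution and the optimal cost is $u(x)$. If $a=0$, the
optimal cost is $\Lambda$.
\end{proposition}

By Lemma~\ref{lem:sde}, every solution of \eqref{E} defines through \eqref{SDE}
a diffusion in $\Omega$. We denote its generator by
$\cL=\Delta+\xi^*\cdot\nabla$ and its transition semigroup by $T_t$. For
probability measures we write $\|m_1-m_2\|=\sup_E|m_1(E)-m_2(E)|$.

\begin{definition}[Gap]
Set $\varrho(t)=\sup_{x,y\in\Omega}\|T_t(x,\cdot)-T_t(y,\cdot)\|$ and
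\[
\gap(u)=\sup\Bigl\{\lambda\ge0:\ \sup_{t\ge0}e^{\lambda t}\varrho(t)<\infty\Bigr\}.
\]
\end{definition}

If $\gap(u)>0$, there is a unique invariant probability $\mathfrak m$, and
$\|T_t(x,\cdot)-\mathfrak m\|\le\varrho(t)$ for all $x$. If $\phi$ is a bounded
nonconstant complex solution of $-\cL\phi=z\phi$, then $T_t\phi=e^{-zt}\phi$,
and so $\operatorname{Re}z\ge\gap(u)$.

\subsection{The Main Results}

\begin{theorem}[Universal gap]\label{thm:gap}
Let Assumptions~\ref{A1}--\ref{A4} hold and let $aD^2<4$. Then every convex
solution of \eqref{E}, in particular that of Proposition~\ref{prop:value},
satisfies
\[
\gap(u)\ge\frac{\bigl(\sqrt{8-aD^2}-2\bigr)^2}{D^2}.
\]
For $a=0$ the bound is $(12-8\sqrt2)/D^2>0.686/D^2$.
\end{theorem}

\begin{remark}[The order $D^{-2}$ is optimal]\label{rem:order}
Take $H=|P|^2$, $b=1$, $a=f=0$ and $\Omega=\prod_i(-D_i/2,D_i/2)$. Then
$u=-\sum_i\log\cos(\pi x_i/D_i)$, and $\sin(\pi x_1/D_1)$ is an eigenfunction of
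$-\cL$ with eigenvalue $3\pi^2/D_1^2$. Letting the other sides shrink, we see
that in every dimension the best constant for $a=0$ is at most $3\pi^2$.
\end{remark}

\begin{theorem}[Power Hamiltonians]\label{thm:power}
In the power case, let $f$ be convex and bounded and let $u$ be a convex
solution of \eqref{E}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $1<q<2$ and $\nu=\bigl(\frac{1-\sqrt{q-1}}{1+\sqrt{q-1}}\bigr)^2$, then
\[
\gap(u)\ge(1-\nu)\frac{\pi^2}{D^2}-\frac{\nu a}{1+\nu}.
\]
\item If $1<q\le2$, $aD^2\le1$ and $d(x),d(y)\ge\delta>0$, then
\[
\|T_t(x,\cdot)-T_t(y,\cdot)\|\le
C_q\Bigl(\frac{ND}{\delta}+D(\osc f)^{1/p}\Bigr)^{\frac{p-1}4}e^{-t/(3D^2)},
\]
where $C_q$ depends only on $q$.
\end{enumerate}
\end{theorem}

For example, if $q=1.6$ and $a=0$, part (i) gives $\gap(u)>9.7/D^2$.

\begin{theorem}[Uniform convexity]\label{thm:convex}
In the power case, let $\mu>0$ and $\varkappa=\mu^pe^{-2\mu D}$. Then
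$\nabla^2u\ge\varkappa I$ in $\Omega$ in each of the following situations.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $0\le a\le2\mu^2$, $f$ is convex and possibly unbounded, and $u$ is a
convex solution of \eqref{E}.
\item $0<a\le\mu^2$, $f+\frac12\mu^2\varkappa|x|^2$ is convex, and $u$ is the
minimal solution of \eqref{E}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Metastability]\label{thm:meta}
Let $1<q<2$. There are $C,\gamma>0$, depending only on $q$, with the following
property. For infinitely many $N$ there are a discount $0<a\le CN$ and a bounded
convex $f$ on the ball $\Omega=B_4\subset\R^N$ such that, in the power case, the
value function $u$ is strictly convex and $\gap(u)\le e^{-\gamma N}$.
\end{theorem}

%==========================================================================
\section{Preliminaries and Barrier Construction}\label{sec:barriers}

\begin{lemma}[Barriers]\label{lem:barrier}
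\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $\varepsilon>0$ with the following property. If $\ell$ is the
distance to a supporting hyperplane of $\Omega$ and $0<\eta\le1$, then
$w=-\varepsilon\log(\ell+\eta)$ satisfies
$-\Delta w+bH(\nabla w)\le-\frac\varepsilon2(\ell+\eta)^{-2}$ in $\Omega$.
\item Let $B_\rho(x_0)\Subset\Omega$, $b_0=l_1\inf_{B_\rho(x_0)}b$ and $E\ge0$.
Put
\[
\Psi=K\rho\Bigl(1-\frac{|x-x_0|^2}{\rho^2}\Bigr)^{-p},\qquad
K=C_q\Bigl[\Bigl(\frac N{b_0\rho}\Bigr)^{p-1}+\Bigl(\frac E{b_0}\Bigr)^{1/q}\Bigr],
\]
with $C_q$ large. Then $-\Delta\Psi+bH(\nabla\Psi)$ is bounded below in
$B_\rho(x_0)$, and is larger than $E$ where $|x-x_0|\ge\rho/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $-\Delta w=-\varepsilon(\ell+\eta)^{-2}$ and
$H(\nabla w)\le l_2\varepsilon^q(\ell+\eta)^{-q}$. It suffices to have
$l_2\varepsilon^{q-1}(D+1)^{2-q}\sup b\le\frac12$.

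(ii) Let $v=1-|x-x_0|^2/\rho^2$. Then
$\Delta\Psi\le2p(N+2p+2)K\rho^{-1}v^{-p-2}$. Where $|x-x_0|\ge\rho/4$ we have
$bH(\nabla\Psi)\ge b_0(pK/2)^qv^{-q(p+1)}$. The claim follows because
$q(p+1)=p+2q>p+2$.
\end{proof}

\begin{lemma}[Minimal solution]\label{lem:minimal}
Let $a>0$, and let $f$ be locally Lipschitz and bounded below. Then \eqref{E}
has a solution $u=\mathcal R_af$ which is an increasing limit of bounded
subsolutions $u_k$. It lies above every bounded subsolution and below every
supersolution that blows up on $\partial\Omega$. In particular $\mathcal R_a$
preserves order. If $f$ is convex, so is $u$.
\end{lemma}

\begin{proof}
Since $a>0$, a subsolution minus a supersolution has no positive interior
maximum. This gives all the comparisons in the statement and in the proof. We
also use two standard facts about equations $\Delta u=g(x,u,\nabla u)$ with $g$
locally Lipschitz and of at most quadratic growth in the gradient. The Dirichlet
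problem in a smooth domain is solvable between an ordered subsolution and
supersolution \cite{AmC}. Locally bounded families of solutions satisfy interior
$C^{1,\alpha}$ bounds, and hence interior $C^{2,\alpha}$ bounds
\cite[Chapter~4]{LU}.

\textbf{Step 1: Construction.} Exhaust $\Omega$ by smooth domains
$\Omega_j\Subset\Omega$. For large $k$, solve the equation in $\Omega_j$ with
source $\min(f,ak)$ and boundary value $k$. The solution $u_{k,j}$ lies between
$\inf f/a$ and $k$. It decreases in $j$ and increases in $k$. Put
$u_k=\lim_ju_{k,j}$. In a ball $B\Subset\Omega$, Lemma~\ref{lem:barrier}(ii)
gives
\begin{equation}\label{upper}
u_k\le\Psi+\bigl(C+\textstyle\sup_Bf\bigr)/a,
\end{equation}
with $\Psi$ and $C$ independent of $k$, $a$ and $f$. So $u=\lim_ku_k$ solves the
equation.

By Lemma~\ref{lem:barrier}(i), there is $C'\ge0$ independent of $k$ and $\ell$
such that $-\varepsilon\log(\ell+e^{-k/\varepsilon})-C'$ is a subsolution for
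the source $\inf f$. It is at most $k$, so it lies below $u_{k,j}$. Since
$d=\inf\ell$, we get $u\ge-\varepsilon\log d-C'$.

\textbf{Step 2: Convexity.} We use the concavity maximum principle
\cite{Kor,ALL}. Let $m=(x+y)/2$. The function $\Phi=2u_k(m)-u(x)-u(y)$ attains
its maximum on $\Omega\times\Omega$. At that point the three gradients have a
common value $P$, and $2\Delta u_k(m)\le\Delta u(x)+\Delta u(y)$. Therefore
\[
a\Phi\le\bigl(b(x)+b(y)-2b(m)\bigr)H(P)+2f(m)-f(x)-f(y)\le0 .
\]
Now let $k\to\infty$.
\end{proof}

\begin{lemma}[Gradient bound]\label{lem:grad}
If $f$ is bounded and $u$ is a convex solution of \eqref{E}, then
\[
|\nabla u(x)|\le C_q\Bigl[\Bigl(\frac N{l_1b(x)d(x)}\Bigr)^{p-1}
+\Bigl(\frac{\osc f}{l_1b(x)}\Bigr)^{1/q}\Bigr].
\]
\end{lemma}

\begin{proof}
The equation at a minimum point of $u$ gives $a\min u+\Lambda\ge\inf f$. Hence
$-\Delta u+bH(\nabla u)\le\osc f$. Suppose $\nabla u(x)\ne0$, and apply
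Lemma~\ref{lem:barrier}(ii) with
\[
E=\osc f,\qquad\rho=\frac{d(x)}2,\qquad
x_0=x+\frac\rho2\frac{\nabla u(x)}{|\nabla u(x)|}.
\]
By concavity, $b\ge b(x)/4$ in $B_\rho(x_0)$. At a maximum point $x_1$ of
$u-\Psi$ we have $-\Delta\Psi+bH(\nabla\Psi)\le E$. So $|x_1-x_0|<\rho/4$ and
$|\nabla u(x_1)|=|\nabla\Psi(x_1)|\le C_qK$. Finally,
\[
\tfrac\rho4|\nabla u(x)|\le\nabla u(x)\cdot(x_1-x)
\le\nabla u(x_1)\cdot(x_1-x)\le C_qK\rho.\qedhere
\]
\end{proof}

%==========================================================================
\section{Existence, Strict Convexity, and Verification}\label{sec:existence}

\begin{lemma}[The optimal diffusion]\label{lem:sde}
Let $f$ be bounded below and let $u$ solve \eqref{E}. Then \eqref{SDE} has a
pathwise unique strong solution, which never leaves $\Omega$. Its law at each
positive time is absolutely continuous.
\end{lemma}

\begin{proof}
The drift is locally bounded, so there is a unique strong solution up to the
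exit time from $\Omega$ \cite{Ver}. Since
$L(x,\xi^*)=-\xi^*\cdot\nabla u-bH(\nabla u)$, we have
\begin{equation}\label{Lu}
\cL u=au+\Lambda-f-L(x,\xi^*).
\end{equation}
Thus $w=u-\min u+1$ satisfies $\cL w\le Cw$. As $w$ blows up on
$\partial\Omega$, the exit time is infinite. The last claim follows from
Girsanov's theorem by localization.
\end{proof}

In the next two lemmas $f$ is convex, possibly unbounded, and $u$ is a convex
solution of \eqref{E}. Then $\Delta u$ is locally Lipschitz, so
$u\in W^{3,s}_{\rm loc}$ for all $s<\infty$. Differentiating the equation gives
\[
\cL\nabla u=G+a\nabla u\quad\text{a.e.},\qquad G=H(\nabla u)\nabla b-\nabla f .
\]
It\^o's formula holds along \eqref{SDE} for functions in $W^{2,s}_{\rm loc}$
with $s>N$ \cite[Section~2.10]{Kry}. Hence
\begin{equation}\label{adjoint}
d\,\nabla u(X_t)=(G+a\nabla u)(X_t)\,dt+\sqrt2\,\nabla^2u(X_t)\,dW_t .
\end{equation}
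For $x,y\in\Omega$ write $P=\nabla u(x)$ and $Q=\nabla u(y)$, and set
\begin{align*}
S(x,y)&=(P-Q)\cdot(x-y)\ge0,\\
\cE(x,y)&=-(\xi^*(x)-\xi^*(y))\cdot(P-Q)-(G(x)-G(y))\cdot(x-y).
\end{align*}
The following is the usual monotonicity property of a concave--convex
Hamiltonian \cite{Roc}.

\begin{lemma}[Dissipation]\label{lem:diss}
If $b$ and $f$ are differentiable at $x$ and $y$, then $\cE(x,y)\ge0$.
\end{lemma}

\begin{proof}
Convexity of $H$ gives
\[
\bigl(b(x)\nabla H(P)-b(y)\nabla H(Q)\bigr)\cdot(P-Q)\ge(b(x)-b(y))(H(P)-H(Q)).
\]
Concavity of $b$ and the inequality $H\ge0$ give
\[
\bigl(H(P)\nabla b(x)-H(Q)\nabla b(y)\bigr)\cdot(x-y)\le(b(x)-b(y))(H(P)-H(Q)).
\]
Subtracting, we obtain $\cE\ge(\nabla f(x)-\nabla f(y))\cdot(x-y)\ge0$.
\end{proof}

By Lemma~\ref{lem:sde}, $\cE(X_t,Y_t)\ge0$ for almost every $t$, almost surely,
whenever $X$ and $Y$ are solutions of \eqref{SDE}, however they are coupled.

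\begin{lemma}[Strict convexity]\label{lem:strict}
$S(x,y)>0$ whenever $x\ne y$.
\end{lemma}

\begin{proof}
Suppose $S(x,y)=0$, which means that $u$ is affine on $[x,y]$. Let $X$ and $Y$
solve \eqref{SDE} from $x$ and $y$ with the same Brownian motion. By
\eqref{adjoint}, $S_t=S(X_t,Y_t)$ is the sum of a local martingale and
$\int_0^t(aS-\cE)\,ds$. So $e^{-at}S_t$ is a nonnegative supermartingale
starting at $0$, and $S_t\equiv0$.

Let $v$ be such that $x+v,y+v\in\Omega$. For $\eta>0$ the event
$\{\sup_{t\le\eta}|\sqrt2W_t-tv/\eta|<\eta\}$ has positive probability. The
drift is bounded near the segments $[x,x+v]$ and $[y,y+v]$. So on this event
$(X_\eta,Y_\eta)=(x+v,y+v)+O(\eta)$ as $\eta\to0$. It follows that
$S(x+v,y+v)=0$. Taking $v$ parallel to $x-y$, we find that $u$ is affine on the
whole chord through $x$ and $y$. This contradicts the boundary blow-up.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
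By Lemma~\ref{lem:strict}, it suffices to find a convex solution with the stated
optimality properties.

\textbf{Step 1: The discounted problem.} Let $u=\mathcal R_af$. For every $\xi$
we have $\Delta u_k+\xi\cdot\nabla u_k-au_k\ge-L(x,\xi)-f$. Since $u_k$ is
bounded, It\^o's formula and localization show that every admissible control
costs at least $u_k(x)$, and hence at least $u(x)$. Since $u$ is bounded below,
\eqref{Lu} and Fatou's lemma show that the feedback $\xi^*$ costs at most
$u(x)$.

\textbf{Step 2: The ergodic limit.} For $0<a\le1$ put $u_a=\mathcal R_af$,
$\Lambda_a=a\min u_a$ and $v_a=u_a-\min u_a$. The numbers $\Lambda_a\ge\inf f$
are bounded, by \eqref{upper}. Suppose that
$\varepsilon\log(\delta/(\ell+\eta))-v_a$ has a positive maximum. At the maximum
point, $t=\ell+\eta$ satisfies $t<\delta$, and Lemma~\ref{lem:barrier}(i) gives
\[
\inf f-\Lambda_a\le-\frac{\varepsilon}{2t^2}+\varepsilon\log\frac\delta t .
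\]
This is impossible for a small $\delta$ independent of $a$, $\eta$ and $\ell$.
Thus $v_a\ge\varepsilon\log(\delta/d)$, and the minimum points of $v_a$ stay in
$\{d\ge\delta\}$. By Lemma~\ref{lem:grad}, the $v_a$ are locally uniformly
bounded. Along a sequence $a_j\to0$, the pair $(v_a,\Lambda_a)$ therefore
converges to a convex solution $(u,\Lambda)$ of \eqref{E} with $a=0$.

\textbf{Step 3: Ergodic optimality.} By \eqref{Lu}, the average cost of $\xi^*$
is at most $\Lambda$. The upper limit of Ces\`aro means dominates that of Abel
means. So, by Step~1, every admissible control has average cost at least
$\lim_ja_ju_{a_j}(x)=\Lambda$.
\end{proof}

%==========================================================================
\section{Reflection Coupling and the Universal Gap}\label{sec:coupling}

\subsection{The Two-Point Inequality}

In this subsection $f$ is convex, possibly unbounded, and $u$ is a convex
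solution of \eqref{E}. Let $x\ne y$. Consider the system
\begin{equation}\label{mirror}
\begin{aligned}
dX&=\xi^*(X)\,dt+\sqrt2\,dW,&X_0&=x,\\
dY&=\xi^*(Y)\,dt+\sqrt2\,(I-2\mathbf e\otimes\mathbf e)\,dW,&Y_0&=y,
\end{aligned}
\end{equation}
where $r=|X-Y|$ and $\mathbf e=(X-Y)/r$. Its coefficients are continuous on the
open set of pairs of distinct points of $\Omega$. By Skorokhod's existence
theorem and a time change \cite[Section~IV.2]{IW}, it has a weak solution up to
the time $\tau$ by which the pair has left every compact subset of that set.
Each component solves \eqref{SDE} for some Brownian motion. By
Lemma~\ref{lem:sde}, $\tau$ is therefore the meeting time. We put $Y=X$ after
$\tau$. Then
\begin{equation}\label{couplingineq}
\|T_t(x,\cdot)-T_t(y,\cdot)\|\le\PP(\tau>t).
\end{equation}
For a continuous semimartingale $Z$ on $[0,\tau)$, let $\drift Z$ be the density
in time of its finite variation part. On $[0,\tau)$ define
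\[
\Gamma=(P-Q)\cdot\mathbf e=\frac Sr>0,\qquad
\zeta=\xi^*(X)-\xi^*(Y),\qquad\chi=\frac{\zeta\cdot\mathbf e}r .
\]

\begin{lemma}[Two-point inequality]\label{lem:key}
We have $dr=\chi r\,dt+2\sqrt2\,\mathbf e\cdot dW$. If $0<\kappa<1$ and
$g\in C^2((0,D])$ is positive, then $F=\Gamma^\kappa g(r)^{1-\kappa}$ satisfies
\begin{equation}\label{key}
\frac{\drift F}{F}\le\kappa\Bigl(a-\chi-\frac{\cE}S\Bigr)
+(1-\kappa)\Bigl(\chi\frac{rg'}g+4\frac{g''}g\Bigr).
\end{equation}
In particular, for $0<\theta\le1$ and $\kappa=\theta/(1+\theta)$,
\begin{equation}\label{keyS}
\drift S^\kappa\le\kappa S^\kappa\Bigl(a-\frac{4(1-\theta)}{r^2}-\frac{\cE}S\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{mirror},
$d(X-Y)=\zeta\,dt+2\sqrt2\,\mathbf e\,(\mathbf e\cdot dW)$. The noise is radial.
So It\^o's formula gives the equation for $r$, and
\[
d\mathbf e=\Bigl(\frac\zeta r-\chi\mathbf e\Bigr)dt .
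\]
Combining this with \eqref{adjoint}, we get
\begin{align*}
\drift\Gamma&=(G(X)-G(Y))\cdot\mathbf e+a\Gamma
+\frac{(P-Q)\cdot\zeta}r-\chi\Gamma\\
&=\Gamma\Bigl(a-\chi-\frac{\cE}S\Bigr).
\end{align*}
Also $\drift g(r)=\chi rg'+4g''$. The function
$(s_1,s_2)\mapsto s_1^\kappa s_2^{1-\kappa}$ is smooth and concave on
$(0,\infty)^2$. When we apply It\^o's formula to it at $(\Gamma,g(r))$, the
second-order term is therefore nonpositive. This proves \eqref{key}.

For $g=r^\theta$ and $\kappa=\theta/(1+\theta)$ we have
$(1-\kappa)\theta=\kappa$. Then $F=S^\kappa$ and the terms containing $\chi$
cancel, which gives \eqref{keyS}.
\end{proof}

\subsection{From Decay to Mixing}

We now also assume that $f$ is bounded. The constants in this subsection may
depend on all the data. They will not affect the rate.

\begin{lemma}[Occupation times]\label{lem:occ}
There is $M\ge1$ such that every solution of \eqref{SDE} satisfies
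\begin{equation}\label{M}
\E\Bigl[\int_t^{t+1}|\xi^*(X_s)|\,ds\Bigm|\cF_t\Bigr]\le M\qquad(t\ge0).
\end{equation}
For any such $M$ and $0<\delta\le1$, both
\[
\E\Bigl[\int_t^{t+1}\one_{\{d(X_s)<\delta\}}\,ds\Bigm|\cF_t\Bigr]
\quad\text{and}\quad
\E\Bigl[\int_t^{t+1}\one_{\{s<\tau,\ r_s<\delta\}}\,ds\Bigm|\cF_t\Bigr]
\]
are at most $6M\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The gradient is large where $u$ is large.} We may assume
$0\in\Omega$. Concavity gives $b\ge cd$, and $d(sx)\ge(1-s)d(0)$ for $0\le s<1$.
By Lemma~\ref{lem:grad}, $u(sx)\le C(1-s)^{-k}$ with $k=2(p-1)$. If $u(x)\ge2C$,
choose $s$ so that $C(1-s)^{-k}=u(x)/2$. Convexity gives
$(1-s)D|\nabla u(x)|\ge u(x)/2$. Hence $|\nabla u|\ge cu^{1+1/k}$ outside a
compact set.

\textbf{Step 2: Proof of \eqref{M}.} Let $H^*$ be the convex conjugate of $H$.
Assumption~\ref{A2} gives $H^*(\cdot)\ge c|\cdot|^p$ and
$|\nabla H(P)|\ge l_1|P|^{q-1}$. Therefore
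\[
L(x,\xi^*)=bH^*(\nabla H(\nabla u))\ge c|\xi^*||\nabla u|.
\]
Let $w=u-\min u+1$. The function $-w^{-1/k}$ is bounded, and is concave and
increasing in $w$. By \eqref{Lu} and Step~1,
\[
\cL(-w^{-1/k})\le\tfrac1kw^{-1-1/k}\bigl(Cw-c|\xi^*||\nabla u|\bigr)
\le C'-c'|\xi^*|.
\]
It\^o's formula now gives \eqref{M}.

\textbf{Step 3: The occupation bounds.} Let $\psi(s)=\delta^2(1-e^{-s/\delta})$.
For $s\ge0$ we have $0\le\psi\le\delta^2$, $0\le\psi'\le\delta$ and
$\psi''=-e^{-s/\delta}$. Before $\tau$,
\[
\drift\psi(r)\le-4e^{-r/\delta}+\delta|\zeta|.
\]
So the second expectation is at most $\frac e4(\delta^2+2M\delta)$.

For the first, extend $d$ to the concave function $\inf\ell$ on $\R^N$, with
each $\ell$ extended affinely, and let $d_\eta$ be its mollification. Then
\[
\cL\psi(d_\eta)\le\psi''(d_\eta)|\nabla d_\eta|^2+\psi'(d_\eta)|\xi^*|,
\]
and $|\nabla d_\eta|\to1$ almost everywhere as $\eta\to0$. It\^o's formula and
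Fatou's lemma give the bound $e(\delta^2+M\delta)$.
\end{proof}

\begin{lemma}[Mixing criterion]\label{lem:mix}
Let $F$ be as in Lemma~\ref{lem:key}, with $g$ bounded. Suppose that $\lambda>0$
and $\drift F\le-\lambda F$ for all starting points. Then $\gap(u)\ge\lambda$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The meeting time.} By localization and Fatou's lemma,
$\E[F_t;\tau>t]\le F(x,y)e^{-\lambda t}$. Fix a small $\delta$ with
$18M\delta\le\frac12e^{-\lambda}$. By Lemma~\ref{lem:strict}, $F$ has a positive
minimum $F_\delta$ on the compact set where $d(x)$, $d(y)$ and $|x-y|$ are all
at least $\delta$. Lemma~\ref{lem:occ} bounds the time spent outside this set
before $\tau$. Hence
\[
\PP(\tau>t+1)\le\int_t^{t+1}\PP(\tau>s)\,ds
\le18M\delta\,\PP(\tau>t)+\frac{F(x,y)}{F_\delta}e^{-\lambda t}.
\]
By induction, $\PP(\tau>t)\le e^\lambda(1+2F(x,y)/F_\delta)e^{-\lambda t}$.

\textbf{Step 2: Uniformity in the starting points.} By \eqref{couplingineq} and
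Step~1, $\|T_t(x,\cdot)-T_t(y,\cdot)\|\le Ce^{-\lambda t}$ when
$d(x),d(y)\ge\delta$. For arbitrary $x,y$ and $s\in[0,1]$, the Markov property
gives
\[
\|T_{t+1}(x,\cdot)-T_{t+1}(y,\cdot)\|\le\E\|T_t(X_s,\cdot)-T_t(Y_s,\cdot)\|.
\]
Integrating in $s$ and using Lemma~\ref{lem:occ}, we get
$\varrho(t+1)\le12M\delta\varrho(t)+Ce^{-\lambda t}$. The same induction shows
that $e^{\lambda t}\varrho(t)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Use \eqref{keyS} together with $\cE\ge0$ and $r\le D$. By Lemma~\ref{lem:mix},
\[
\gap(u)\ge\frac\theta{1+\theta}\Bigl(\frac{4(1-\theta)}{D^2}-a\Bigr),
\qquad0<\theta<1.
\]
The choice $\theta=\sqrt{2-aD^2/4}-1$ is allowed because $aD^2<4$. It makes the
right-hand side equal to $4\theta^2/D^2=(\sqrt{8-aD^2}-2)^2/D^2$.
\end{proof}

%==========================================================================
\section{Explicit Estimates for Power Hamiltonians}\label{sec:power}

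In the power case with $f$ convex, we have $\cE\ge-\zeta\cdot(P-Q)$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\textbf{Step 1: Convex sources.} Here $\nabla u=-|\xi^*|^{p-2}\xi^*$ with
$p\ge2$. The standard monotonicity inequality for this map gives
$\cE\ge2^{2-p}|\zeta|^p$. Put
\[
\omega(r)=\frac{\sqrt\varkappa}{\mu}(e^{\mu r}-1).
\]
On $[0,D]$ we have $\omega''=\mu\omega'$, $\mu\omega\le\omega'$ and
$\omega\omega'\le\mu^{p-1}$. Let $Z=\sqrt S-\omega(r)$. While $Z<0$,
inequality \eqref{keyS} with $\theta=1$ gives
\[
\drift Z\le\frac a2\omega
+\Bigl(\omega'|\zeta|-\frac{2^{1-p}|\zeta|^p}\omega\Bigr)-4\mu\omega'.
\]
The first term is at most $\mu\omega'$. The bracket is nonpositive if
$|\zeta|\ge2\mu$, and is at most $2\mu\omega'$ otherwise. Hence
$\drift Z\le-\mu\omega'\le-\mu\sqrt\varkappa$ while $Z<0$.

Suppose $Z_0<0$, and let $\tau_0$ be the first zero of $Z$. Then
$\tau_0\le\tau$, because $Z$ is continuous and vanishes when the trajectories
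meet. Up to $\tau_0$ the process $Z$ is bounded, so
\[
\E Z_{t\wedge\tau_0}\le Z_0-\mu\sqrt\varkappa\,\E(t\wedge\tau_0).
\]
Thus $\tau_0<\infty$ almost surely, and $0=\E Z_{\tau_0}\le Z_0$, a
contradiction. Therefore $S(x,y)\ge\omega(|x-y|)^2\ge\varkappa|x-y|^2$, which
proves (i).

\textbf{Step 2: Semiconvex sources.} Let $u=\mathcal R_af$. For large $C$, the
function $w_0=\frac12\varkappa|x|^2-C$ is a bounded subsolution, so $w_0\le u$.
Define
\[
w_{n+1}=\mathcal R_{a+\mu^2}(f+\mu^2w_n).
\]
If $\nabla^2w_n\ge\varkappa I$, the new source is convex. Since
$a+\mu^2\le2\mu^2$, Lemma~\ref{lem:minimal} and part (i) then give
$\nabla^2w_{n+1}\ge\varkappa I$.

The function $w_0$ is a subsolution of the equation for $w_1$. If $w_n\le u$,
then $u$ is a supersolution of the equation for $w_{n+1}$. So
Lemma~\ref{lem:minimal} gives $w_0\le w_1\le\dots\le u$. By the interior
estimates, the limit solves the original equation. It blows up on the boundary
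because it is at least $w_1$. By minimality it equals $u$, which proves (ii).
\end{proof}

\begin{remark}[The concavity of $f$ must be limited]
It is stated in \cite{Covei} that $u$ is convex for every nonnegative concave
$f$. This is not correct. In the power case take $\Omega=(-1,1)$, $a=1$ and
$f=K(1-x^2)$. The solution is unique \cite{LL}, hence even. If it were convex,
then $\min u=u(0)=f(0)+u''(0)\ge K$. But \eqref{upper} on $(\frac12,\frac34)$
gives $u(\frac58)\le C+\frac34K$, which is less than $K$ for large $K$.
Theorem~\ref{thm:convex}(ii) is a valid form of the robustness suggested in
\cite{Covei}. We use no result of that paper.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
\textbf{Step 1: The cancellation need not be exact.} We have
$\zeta=-\mathsf B(P-Q)$, where $\mathsf B=\int_0^1\nabla^2H(Q+s(P-Q))\,ds$. The
integral converges because $q>1$ and $P\ne Q$. The matrix $\mathsf B$ is
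positive definite, and the ratio of its extreme eigenvalues is at most
$1/(q-1)$. Write $P-Q=v+w$, with $v=\Gamma\mathbf e$ and $w\perp\mathbf e$.
Wielandt's inequality for orthogonal vectors \cite[Section~7.4]{HJ} gives
\[
|v\cdot\mathsf Bw|\le\frac{2-q}q\sqrt{(v\cdot\mathsf Bv)(w\cdot\mathsf Bw)},
\qquad\text{where}\quad\frac{2-q}q=\frac{2\sqrt\nu}{1+\nu}.
\]
If $\nu\le R\le1/\nu$, then $(1+R)(2-q)/q\le2\sqrt R$. Hence
$(Rv+w)\cdot\mathsf B(v+w)\ge0$. Since $\chi S=-v\cdot\mathsf B(v+w)$ and
$\cE\ge(v+w)\cdot\mathsf B(v+w)$, it follows that
\begin{equation}\label{cone}
(R-1)\chi-\frac{\cE}S\le0\qquad\text{for }\nu\le R\le1/\nu .
\end{equation}

\textbf{Step 2: Proof of (i).} In \eqref{key} take
\[
\kappa=\frac\nu{1+\nu},\qquad g(r)=\sin\frac{\vartheta r}D,\qquad
\vartheta=\frac\pi2\sqrt{1-\nu^2}.
\]
The function $(1-s\cot s)/s^2=\sum_{n\ge1}2/(n^2\pi^2-s^2)$ is positive and
increasing on $(0,\pi/2]$. So $1-4s^2/\pi^2\le s\cot s\le1$ there. Consequently
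$R=rg'/(\nu g)$ lies in $[\nu,1/\nu]$. By \eqref{key} and \eqref{cone},
\[
\frac{\drift F}F\le\kappa a-(1-\kappa)\frac{4\vartheta^2}{D^2}
=\frac{\nu a}{1+\nu}-(1-\nu)\frac{\pi^2}{D^2}.
\]
If the right-hand side is negative, apply Lemma~\ref{lem:mix}. Otherwise there
is nothing to prove.

\textbf{Step 3: Proof of (ii).} Let $F=S^{1/4}$. Since $aD^2\le1$,
inequality \eqref{keyS} with $\theta=\frac13$ gives
$\drift F\le-\frac5{12}F/r^2$. Theorem~\ref{thm:convex}(i) with $\mu=1/D$ gives
$F/r^2\ge F_*/D^2$, where $F_*=e^{-1/2}D^{(2-p)/4}$. Therefore
\[
\drift\bigl(F+\tfrac14F_*\bigr)\le-\frac1{3D^2}\bigl(F+\tfrac14F_*\bigr).
\]
It follows that $\PP(\tau>t)\le(1+4F(x,y)/F_*)e^{-t/(3D^2)}$. To conclude, use
\eqref{couplingineq}, the bound $S(x,y)\le D(|\nabla u(x)|+|\nabla u(y)|)$ and
Lemma~\ref{lem:grad}.
\end{proof}

%==========================================================================
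\section{Metastability at Large Discount}\label{sec:meta}

Heavy discounting allows one to prescribe the value function of a convex
problem. Boldrin and Montrucchio \cite{BoM} used this in deterministic growth
models. We prescribe a value function for which, in high dimension, the inward
drift balances the noise on two different shells.

For a non-reversible process, slow mixing does not by itself imply a small gap.
We bridge the two by a standard perturbation determinant argument.

\begin{lemma}[Operators close to finite rank]\label{lem:rank}
Let $B$ and $R$ be operators on a complex Banach space, with $\|B\|\le2$,
$\|B-R\|\le\frac14$ and $1\le\operatorname{rank}R\le m$. Suppose that the
spectral radius of $B$ is at most $1-\delta$, where $0<\delta\le\frac12$. Then
$\|B^j\|\le\exp(Cm/\delta-j\delta/2)$ for all $j$, with $C$ absolute.
\end{lemma}

\begin{proof}
Let $K=B-R$. For $|z|\le2$ put $A(z)=zR(I-zK)^{-1}$. Then $\|A(z)\|\le9$ and
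$I-zB=(I-A(z))(I-zK)$. Let $J(z)$ be the restriction of $I-A(z)$ to the range of
$R$, and let $\varphi=\det J$. Then $\varphi$ is holomorphic, $\varphi(0)=1$ and
$|\varphi|\le10^m$. It has no zero in $|z|<(1-\delta)^{-1}$. Harnack's
inequality for $\log(10^m/|\varphi|)$ gives $|\varphi|\ge e^{-Cm/\delta}$ on the
circle $|z|=(1-\delta/2)^{-1}$.

By the Cayley--Hamilton theorem, $\|J^{-1}\|\le20^m/|\varphi|$. Moreover
$(I-A)^{-1}=I+J^{-1}A$. Hence $\|(I-zB)^{-1}\|\le e^{Cm/\delta}$ on that circle,
with a larger $C$. Cauchy's estimate finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Note that $p>2$. All constants below are independent of the large integer $n$.

\textbf{Step 1: Two shells.} Let $\theta=4^{2/(p-2)}$. Fix an integer
$k\ge4\theta$ and put $(w_1,w_2)=(1,k)$. For $\sigma\in(0,\infty)^2$ define
\[
I(\sigma)=\frac{w_1^2}{\sigma_1}+\frac{w_2^2}{\sigma_2},\qquad
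\alpha_i(\sigma)=I(\sigma)^{\frac{p-2}2}\frac{w_i}{\sigma_i}.
\]
Let $\sigma^1=(\varepsilon,2)$, $\sigma^2=(\theta\varepsilon,1)$ and
$\alpha^j=\alpha(\sigma^j)$. As $\varepsilon\to0$,
\[
\frac{(\alpha^1-\alpha^2)\cdot(\sigma^1-\sigma^2)}{I(\sigma^2)^{(p-2)/2}}
\longrightarrow4\Bigl(1-\theta+\frac k2\Bigr)-\Bigl(\frac1\theta-1+k\Bigr)>0 .
\]
Fix $\varepsilon<1/\theta$ for which the left-hand side is positive. Then there
are affine functions $\ell_1,\ell_2$ with $\nabla\ell_j=\alpha^j/2$ such that
$\ell_1>\ell_2$ at $\sigma^1$ and $\ell_2>\ell_1$ at $\sigma^2$. Let $U$ be a
mollification of $\max(\ell_1,\ell_2)$ at a small scale. It is smooth and
convex, its first partial derivatives are bounded below by a positive constant,
and $2\nabla U=\alpha^j$ near $\sigma^j$.

\textbf{Step 2: The control problem.} Let $N=(k+1)n$, write
$x=(x',x'')\in\R^n\times\R^{kn}$, and set
\[
v_0(x)=U(|x'|^2,|x''|^2),\qquad f_0=Av_0-\tfrac1n\Delta v_0+H(\nabla v_0).
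\]
Then $\nabla^2v_0\ge cI$. On $B_4$, the directional derivatives of $v_0$ up to
order three, and those of $n^{-1}\Delta v_0$ up to order two, are bounded
uniformly in $n$. The function
$H(\nabla v_0)=\max_{|y|\le C}\{y\cdot\nabla v_0-H^*(y)\}$ is therefore
uniformly semiconvex. So $f_0$ is convex for large $A$.

Take $a=An$ and $f=n^pf_0$. The value function $u$ is strictly convex by
Proposition~\ref{prop:value}. The function $v=n^{1-p}u$ is the minimal large
solution of
\[
-\tfrac1n\Delta v+H(\nabla v)+Av=f_0,
\]
and $\xi^*=-n\nabla H(\nabla v)$. Since $v_0$ is a bounded solution, $v\ge v_0$.

Let $0<\eta<1$ and $\psi=(16-|x|^2)^{-p}$. As in Lemma~\ref{lem:barrier}(ii),
\[
-\tfrac\eta n\Delta\psi+H(\nabla v_0+\eta\nabla\psi)-H(\nabla v_0)\ge-C_\eta
\quad\text{in }B_4 .
\]
If $A\ge C_\eta/\eta$, then $v_0+\eta(1+\psi)$ is a supersolution. Hence
$0\le v-v_0\le C\eta$ in $B_3$. For $x\in B_2$, a unit vector $y$ and
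$t=\sqrt\eta$, convexity gives
\[
t\nabla v(x)\cdot y\le v(x+ty)-v(x)\le t\nabla v_0(x)\cdot y+Ct^2+C\eta .
\]
Thus, with $C$ independent of $\eta$ and $A$,
\begin{equation}\label{close}
|\nabla v-\nabla v_0|\le C\sqrt\eta\quad\text{in }B_2 .
\end{equation}
We shall fix a small $\eta$, then $A$, and then let $n\to\infty$.

\textbf{Step 3: Both shells trap the process.} Let $\rho_t=(|X'_t|,|X''_t|)$.
Fix $j\in\{1,2\}$, and write $\alpha=\alpha^j$ and
$\bar\rho_i=(\sigma^j_i)^{1/2}$. Note that $|\bar\rho|<2$. While $\rho_t$ is
near $\bar\rho$, It\^o's formula and \eqref{close} give
\[
d\rho=n\bigl(V(\rho)+\epsilon_t\bigr)dt+\sqrt2\,d\widetilde W,\qquad
V_i(\rho)=\frac{w_i}{\rho_i}-\partial_iH(\alpha_1\rho_1,\alpha_2\rho_2).
\]
Here $\widetilde W$ is a planar Brownian motion, $H$ also denotes $|\cdot|^q/q$
on $\R^2$, and $|\epsilon_t|\le C(\eta^{(q-1)/2}+1/n)$.

The vector $(\alpha_1\bar\rho_1,\alpha_2\bar\rho_2)$ has squared length
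$I(\sigma^j)^{p-1}$, and $(p-1)(2-q)=p-2$. It follows that $V(\bar\rho)=0$. Put
$\Theta=\sum_i\alpha_i(\rho_i-\bar\rho_i)^2$. Since $\nabla H$ is monotone, near
$\bar\rho$ we have
\[
\nabla\Theta\cdot V\le
2\sum_i\alpha_iw_i(\rho_i-\bar\rho_i)\Bigl(\frac1{\rho_i}-\frac1{\bar\rho_i}\Bigr)
\le-2c\,\Theta .
\]
Choose $h>0$ so small that all this holds on $E_j=\{\Theta\le h\}$, and that
$E_1$ and $E_2$ are disjoint. Choose $s>0$ with $s|\nabla\Theta|^2\le c\Theta$.
For $\eta$ small and $n$ large, on $E_j$,
\begin{align*}
\drift e^{sn\Theta}
&=sn^2e^{sn\Theta}\bigl(\nabla\Theta\cdot(V+\epsilon_t)+s|\nabla\Theta|^2
+\tfrac1n\Delta\Theta\bigr)\\
&\le csn^2e^{sn\Theta}\bigl(\tfrac h2-\Theta\bigr)\le Cn^2e^{snh/2}.
\end{align*}
Start the process at a point $x^j$ with $\Theta=0$. It leaves $E_j$ before time
$t$ with probability at most $e^{-snh}(1+Ctn^2e^{snh/2})$. This is at most
$\frac14$ for $t\le t_n:=e^{snh/4}$. So $\phi=\one_{E_1}-\one_{E_2}$ satisfies
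\begin{equation}\label{slow}
T_t\phi(x^1)\ge\tfrac12,\qquad T_t\phi(x^2)\le-\tfrac12\qquad(0\le t\le t_n).
\end{equation}

\textbf{Step 4: Approximation by an operator of polynomial rank.} Let
$\mathcal B$ be the space of bounded complex Borel functions on $B_4$ that
depend only on $(|x'|,|x''|)$, with the supremum norm. By minimality, $u$ has
the symmetries of $f$. So $T_t$ acts on $\mathcal B$. Put
$B=\int_0^1T_{1+t}\,dt$.

Recall that $v\ge v_0\ge v_0(0)+c|x|^2$ and that $v\le v_0+C\eta$ in $B_3$. For
small $\eta$ there is thus $r_0>0$ such that $v(y)\le v(x)$ whenever
$|y|\le r_0$ and $|x|\ge2$. By convexity,
$\nabla v(x)\cdot x\ge r_0|\nabla v(x)|$ for $|x|\ge2$. Since $|\xi^*|\le Cn$ in
$B_2$, we get $\cL|x|^2\le Cn-2r_0|\xi^*|$ in $B_4$. So \eqref{M} holds with
$M=Cn$. Put $\delta_n=1/(48M)$.

By Lemma~\ref{lem:grad}, $|\xi^*|\le Cn^2$ on $\{d\ge\delta_n/2\}$. Let
$d(x)\ge\delta_n$ and $t=n^{-5}$. The process $x+\sqrt2W$ leaves
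$B_{\delta_n/2}(x)$ before time $t$ with probability at most $CNt/\delta_n^2$,
which tends to $0$. Also $n^4t\to0$. By Girsanov's theorem, $T_t(x,\cdot)$ is
within $o(1)$ in total variation of the Gaussian law with mean $x$ and
covariance $2tI$. Two such Gaussian laws differ by at most $|x-y|/\sqrt t$.
Hence, for large $n$,
\[
\|T_1(x,\cdot)-T_1(y,\cdot)\|\le\tfrac1{16}
\quad\text{if }d(x),d(y)\ge\delta_n\text{ and }|x-y|\le n^{-3}.
\]
Divide the planar set $\{(|x'|,|x''|):d(x)\ge\delta_n\}$ into at most $Cn^6$
cells of diameter at most $n^{-3}$. Let $\Pi$ replace a function on each cell by
its value at a chosen point of the cell, and by zero on $\{d<\delta_n\}$. Then
$R=\int_0^1T_t\Pi T_1\,dt$ has rank at most $Cn^6$. By Lemma~\ref{lem:occ},
$\|B-R\|\le\frac18+6M\delta_n=\frac14$.

\textbf{Step 5: Conclusion.} We may assume $\gap(u)>0$. Let $\mathfrak m$ be the
invariant probability, regarded as a rank-one projection on $\mathcal B$, and
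let $B_0=B-\mathfrak m$. Then $\|B_0^j\|\le2\varrho(j)$. So the spectral radius
of $B_0$ is at most $1-\delta$, where $\delta=\min\{\frac12,1-e^{-\gap(u)}\}$.

On the other hand, $B^j\phi$ is an average of the functions $T_t\phi$ with
$t\le2j$. By \eqref{slow}, $\|B_0^j\|\ge\frac12$ for $j=\lfloor t_n/2\rfloor$.
Lemma~\ref{lem:rank}, applied to $B_0$ and $R-\mathfrak m$, gives
$t_n\delta^2\le Cn^6$. Therefore $\gap(u)\le e^{-\gamma N}$ for all large $n$.
\end{proof}

%==========================================================================
\section{Applications in Operational Research}\label{sec:appl}

\subsection{Case Study 1: Inventories with Many Products}

The inventory model of \cite{Covei} has the state space $\prod_i(L_i,U_i)$, the
dynamics $dX^i=\xi^i\,dt+\sigma_i\,dW^i$ and the weight
\[
b(x)=\prod_i\bigl((x_i-L_i)(U_i-x_i)\bigr)^{\beta_i/N}.
\]
This weight is concave if $\beta_i\ge0$ and $\sum_i\beta_i\le N$. The
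substitution $y_i=\sqrt2x_i/\sigma_i$ normalizes the noise and preserves
Assumption~\ref{A2}, because $H$ need not be radial. Consider a bounded convex
holding cost and the long-run average criterion. Theorem~\ref{thm:gap} bounds
the relaxation time of the optimal policy:
\[
\frac1{\gap(u)}\le3\sum_{i=1}^N\frac{(U_i-L_i)^2}{\sigma_i^2}.
\]
The bound can be used without calibrating the costs.

\subsection{Case Study 2: Allocations in a Simplex}

The simplex $\{x_i>0,\ \sum_ix_i<1\}$ has diameter $\sqrt2$ for every $N\ge2$.
Suppose that the noise is $\sqrt2\,dW$, that $a=0$ and that
Assumptions~\ref{A2}--\ref{A4} hold. Then $\gap(u)\ge6-4\sqrt2$ for any number
of assets.

%==========================================================================
\section{Conclusion}\label{sec:concl}

For the convex state-constrained problems considered here with $aD^2<4$, the
diameter and the discount alone bound the relaxation time of the optimal
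diffusion. The reason is the joint convexity of the cost in state and control,
which enters through Lemma~\ref{lem:diss}. Strict convexity of the value
function is not sufficient, as Theorem~\ref{thm:meta} shows. Three questions
remain open.
\begin{enumerate}
\item \textbf{The best constant.} For $a=0$ it lies between $12-8\sqrt2$ and
$3\pi^2$. We do not know whether $3\pi^2$ is valid in the power case with $q<2$.
\item \textbf{Intermediate discounts.} Our metastable examples have $aD^2$ of
order $N$. We do not know whether a dimension-free gap holds for every fixed
value of $aD^2$.
\item \textbf{Other coefficients.} State-dependent discounts and the weights
$d^\beta$ with $\beta>1$, both of which appear in \cite{Covei}, are not covered
by our results.
\end{enumerate}

\end{document}
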